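\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\eps}{\epsilon}

\title{The Price of Incentives with Stochastic Covariates:\\ Optimal Two-Stage Mechanisms for Recommender Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender system that learns from self-interested users often runs in two stages. It first collects $N$ cold-start samples, and then makes only recommendations that users accept up to an incentive budget $\eps$. Existing guarantees, including that of Li, Cheng and Dai for stochastic covariates, need $N$ of order $\eps^{-2}$ or a gap condition on the prior. We determine the tradeoff between cold start, budget and regret with no gap condition. For $K$ products, $d$-dimensional well-conditioned covariates and $T\ge N$ users, the minimax Bayesian regret over log-concave priors is
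\[
\tilde\Theta\Big(\sqrt{KdT}+\min\Big\{\frac{\sqrt{Kd}\,T^{3/4}}{N^{1/4}},\ \frac{(Kd)^2}{N\eps^3}\Big\}\Big).
\]
For arbitrary correlated priors the same rate holds up to a factor $d$. If each cold-start round costs one unit, the price of incentives is $\min\{Kd\,\eps^{-3/2},(Kd)^{2/5}T^{3/5}\}$. The exponent $3/5$ for exact incentive compatibility extends to arbitrary finite classes of reward functions. Our mechanisms use a large deviation of the cold-start data to start exploring with exponentially small probability, and then relay this exploration through hidden tracks of increasing probability.
\end{abstract}

\section{Introduction}

A recommendation platform learns which product suits which user only when users try products. Users care about their own outcome, and they ignore advice that they expect to hurt them. The platform therefore has two tasks.
\begin{itemize}
\item \textit{Learning}: keep regret small when the best product depends on a covariate drawn afresh for each user.
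\item \textit{Incentives}: ensure that no user expects to gain more than $\eps$ by departing from a recommendation.
\end{itemize}
A standard approach has two stages \cite{SS,Sel,KSG,LCD}. A cold start gathers samples of every product, and an incentive-compatible learning algorithm then takes over. Li, Cheng and Dai \cite{LCD} develop this design for stochastic covariates and single out the tradeoff between the budget, the cold start and the regret. Without a gap in the prior, their cold start has length proportional to $\eps^{-2}$. They call this length the price of incentives.

The scale $\eps^{-2}$ is what it takes to estimate rewards to accuracy $\eps$ before the second stage begins. It leaves open what a shorter cold start can achieve, and what happens at $\eps=0$. We answer both questions with matching upper and lower bounds. Table~\ref{tab} gives a comparison.

\begin{table}[ht]
\centering\small
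\caption{Cold starts in two-stage incentivized exploration.}\label{tab}
\begin{tabular}{p{3.4cm}p{5.2cm}p{6.2cm}}
\toprule
Work & Setting & Cold start\\
\midrule
Sellke, Slivkins \cite{SS} & Independent arms & Inverse square of a gap of the prior\\
Sellke \cite{Sel} & Linear, uniform prior on a convex body & $\mathrm{poly}(d)\,\eps^{-2}$ for $\eps$-separated actions\\
Kalvit et al.\ \cite{KSG} & Linear contexts, correlated priors & Depends on constants of the prior\\
Li et al.\ \cite{LCD} & Stochastic covariates, Gaussian prior with gap $\tau$ & Order $K^3d/(\phi_0(\tau+\eps)^2)$ per arm\\
This paper & Stochastic covariates, no gap & Optimal regret for each length; price $Kd\,\eps^{-3/2}$ for long horizons\\
\bottomrule
\end{tabular}
\end{table}

Our contributions are as follows.
\begin{enumerate}
\item We give two \textit{relay mechanisms} (\S\ref{sec:alg}). One spends a budget $\eps>0$. The other is exactly incentive compatible at every covariate and under every prior. Neither needs the cold start to be accurate at the scale of the final regret.
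\item We characterize the tradeoff (\S\ref{sec:theory}).
\begin{itemize}
\item \textit{Regret}: Theorems~\ref{thm:upper} and~\ref{thm:lower} match in $T,N,\eps,K$ and $d$, up to logarithms, over log-concave priors. Over all priors they match in $T,N,\eps$ and $K$.
\item \textit{Price of incentives}: it scales as $\eps^{-3/2}$, and as $T^{3/5}$ when $\eps=0$ (Corollary~\ref{cor}).
\end{itemize}
\item We extend exact incentive compatibility to nonlinear rewards, a direction raised in \cite{LCD}. Theorem~\ref{thm:finite} covers every finite class $\cF$, with a bound that depends on $\log|\cF|$.
\end{enumerate}

\textbf{Notations.} We write $[K]=\{1,\dots,K\}$, $u_+=\max(u,0)$, $\|x\|_V^2=x^\top Vx$ and $D=Kd$. The letters $C$ and $c_0$ denote positive absolute constants, which may change from line to line. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(KT)$. Related work is in Appendix~\ref{app:related}.

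\section{Problem Formulation}

There are $K\ge2$ products, or arms. A parameter $\theta\sim\cP_0$ is drawn once and fixes the mean rewards $\mu(x,a)\in[0,1]$. Covariates are i.i.d.\ from $\cP_X$ and independent of $\theta$. We take their support to be finite to avoid questions of measurability; no bound depends on its size. Playing $a$ at $x$ returns $\mu(x,a)$ plus independent $\mathcal N(0,1)$ noise. Everyone knows $\cP_0$ and $\cP_X$, and the platform commits to its mechanism. The protocol has two stages.
\begin{enumerate}
\item \textit{Cold start.} Each arm is sampled $n$ times, at fresh covariates. These $N=Kn$ rounds are exempt from incentive constraints. Their covariates, denoted by $\xi$, are public. Their rewards are not.
\item \textit{Exploitation.} In round $t\in[T]$ a user arrives with covariate $x_t$ and is recommended an arm $I_t$. She sees only $t$, $\xi$, $x_t$ and $I_t$. The platform sees $x_t$ and her reward.
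\end{enumerate}
The exemption is as in \cite{KSG}: the samples may be bought or come from a trial. In \cite{LCD} they are themselves incentivized, under a non-degeneracy assumption. For general priors that is impossible. If one arm is known and all others have prior means lower by more than $\eps$, nobody will be the first to try another arm.

We use the dynamic Bayesian incentive compatibility of \cite{LCD}, imposed at each covariate separately.

\begin{defn}[$\eps$-DBIC]\label{def}
Let $\eps\in[0,1]$. A mechanism is $\eps$-DBIC if, assuming that earlier users complied,
\begin{equation}\label{eq:dbic}
\E\big[(\mu(x,a)-\mu(x,j)+\eps)\,\one\{I_t=a\}\mid x_t=x,\ \xi\big]\ge0
\qquad\text{for all }t,x,\xi,a,j.
\end{equation}
\end{defn}

The Bayesian regret of the exploitation stage is
\[
\Reg=\sum_{t=1}^T\E\Big[\max_a\mu(x_t,a)-\mu(x_t,I_t)\Big].
\]
As in the regret decomposition of \cite{LCD}, we charge one unit per cold-start round, and we call $N+\Reg$ the \textit{total cost}.

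In the \textit{linear model}, $\theta=(\beta_1,\dots,\beta_K)\in\mathbb R^D$ and $\mu(x,a)=x^\top\beta_a$. The $\beta_a$ may be dependent. In the \textit{finite-class model}, $\theta=\mu$ lies in a known finite class $\cF$ with $|\cF|\ge2$. In that model we keep $\xi$ private, so $\xi$ is dropped from the conditioning in \eqref{eq:dbic}.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Key challenge.} After a short cold start, an arm worth exploring may look best only with exponentially small probability. Its exploration has to grow from that event. Meanwhile, users may switch to similar arms whose rewards teach the platform something else.}}
\end{center}

\section{Algorithms}\label{sec:alg}

Throughout, we fix a round $t$ and a covariate $x$, and write $\mu(a)$ for $\mu(x,a)$. Ties are broken by index. In the linear model, let $\phi_0$ be the eigenvalue bound of Assumption~\ref{ass:cov} and put $s^2=2/(n\phi_0)$. Call $\xi$ \textit{good} if the cold-start Gram matrix of every arm is at least $s^{-2}I$. If $\xi$ is not good, the platform always recommends the arm of highest posterior mean. Otherwise it proceeds as below, and all probabilities are conditional on $\xi$.

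\subsection{Cold Start Stage}

A \textit{test} is a $[0,1]$-valued function $\psi$ of the cold-start data, used as a probability of making a recommendation. The cold start has noise level $s$. Still, a test that passes rarely can be convincing about differences of size $\Delta\ll s$. Lemma~\ref{lem:rare} shows that it can create a surplus of order
\begin{equation}\label{eq:delta}
\delta(\Delta)=\frac{\Delta}{12KT}\exp\Big(-\frac{2s^2}{\Delta^2}\log^2\frac{2KT}{\Delta}\Big).
\end{equation}
The two algorithms spend this surplus on different sets of arms.

\textbf{(1) Plausible arms.} Let $S^+$ be the set of arms that are best at $x$ with prior probability at least $1/(KT)$. In the linear model, Lemma~\ref{lem:rare} with $S=[K]$ and $u=\Delta=\eps>0$ gives each $a\in S^+$ a test $\psi_a^+$ such that
\begin{equation}\label{eq:plaus}
\E[\psi^+_a\,(\mu(a)-\mu(j)+\eps)]\ge2\delta(\eps)\qquad\text{for all }j.
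\end{equation}

\textbf{(2) Reachable arms.} For $\delta\in(0,1]$, let $S_\delta$ be the set of arms $a$ that have a test $\psi_a$ such that
\begin{equation}\label{eq:reach}
\E[(\psi_a+\delta)(\mu(a)-\mu(j))]\ge0\qquad\text{for all }j.
\end{equation}
The cost of restricting to these arms is
$\loss(\delta)=\E[\max_a\mu(x,a)-\max_{a\in S_\delta(x)}\mu(x,a)]$, where $x\sim\cP_X$.

\subsection{Exploitation Stage}

Before round $1$ the platform secretly draws a \textit{track} $k$, with probability $q_k$ and independently of everything else. It stays on this track for all $T$ rounds. Deeper tracks, with larger $k$, are exponentially less likely. Each track makes exploration acceptable on the shallower tracks next to it.

Let $\cH_k$ be the record of covariates, arms and rewards that the platform holds on track $k$, including the cold start. Given $\cH_k$, define
\[
m(a)=\E[\mu(a)\mid\cH_k],\qquad b=\arg\max_a m(a),\qquad g(a)=m(b)-m(a).
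\]
In the linear model the \textit{width} of arm $a$ is $w(a)=\rho\|x\|_{V_a^{-1}}$. Here $V_a$ is the Gram matrix of arm $a$ in $\cH_k$, and $\rho$ is given in Lemma~\ref{lem:conf}. In the finite-class model, $w(a)^2$ is the posterior variance of $\mu(a)$.

In each round, each track has a random \textit{target} arm $Z_k$, specified below. Put
\[
P_k(a\mid\theta)=\bP(Z_k=a\mid\theta),\qquad
\bar P_k(a)=\E[P_{k+1}(a\mid\theta)\mid\cH_k].
\]
Thus $\bar P_k$ is the belief of track $k$ about the target of track $k+1$. Only one track is ever run. The joint law of $(\theta,\cH_k)$ in round $t$ is fixed, for every $k$, by the prior and the rules of earlier rounds. So these objects are well defined by induction on $t$.

\paragraph{Algorithm 1: Shortlist Relay (linear model, $\eps>0$).}
Let $L=\lceil\log_2(KT/\delta(\eps))\rceil$ and $q_k\propto2^{-k}$ for $0\le k\le L$. The \textit{shortlist} of track $k$ is $\{a:g(a)\le\eps/2\}$. Its target $Z_k$ is the arm on the shortlist with the highest true mean. Let $Z_{L+1}$ be the arm of $S^+$ with the highest true mean.

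With probability $1/T$ the round is an \textit{evidence round}. The platform draws $a$ uniformly from $[K]$ and, if $a\in S^+$, recommends it with probability $\psi_a^+$. Failing that, it recommends $b$. In all other rounds it picks one of three modes uniformly.
\begin{itemize}
\item[(a)] Recommend $b$.
\item[(b)] Recommend a sample from the posterior law of $Z_k$ given $\cH_k$.
\item[(c)] Draw $a\sim\bar P_k$. Recommend $a$ with probability $\alpha(a)$ and $b$ otherwise, where
\[
\alpha(a)=\frac{\eps}{4g(a)}\,\one\{\eps/2<g(a)\le2w(a)\}.
\]
\end{itemize}
The inverse gap weight in (c) caps the user's expected loss on track $k$. The budget left unspent by mode (b) on track $k+1$ covers this loss.

\paragraph{Algorithm 2: Best-Response Relay ($\eps=0$, parameter $\delta$).}
Let $J=\lceil\log_2T\rceil$, $L=\lceil J\log(2T/\delta)\rceil$ and $M=L+J$. We define a joint law $\omega$ of a \textit{pool} $c$ and a track $k$, both in $\{0,\dots,M\}$. The pool has law $\nu_c\propto e^{-c/J}$. The track is $k=(c-G)_+$, where $G$ is independent of $c$ and $\bP(G=i)=2^{-i-1}$ for $i\ge0$. Let $q$ be the law of $k$.

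Tracks $k\ge L$ are \textit{seed tracks}. Their total probability is $q_*\le e^{-L/J}\le\delta/(2T)$. Put $\eta=q_*/(\delta(1-q_*))$, so that $\eta\le1/T$. A fair coin makes each round a side round or a main round.
\begin{itemize}
\item \textit{Side round.} Draw $a\sim\pi$, a law on $S_\delta$ that does not depend on rewards. On a seed track, recommend $a$. On other tracks, recommend $a$ with probability $\eta\psi_a$ and $b$ otherwise. In the linear model $\pi$ is the prior law of the best arm in $S_\delta$. In the finite-class model $\pi$ is uniform on $S_\delta$.
\item \textit{Targets.} A seed track records in $\cH_k$ only the cold start and the side rounds. Its target is $b$ with probability $1-1/T$, and a uniform arm otherwise. So all seed tracks have the same kernel $P_L$. A track $k<L$ records everything and draws $Z_k\sim\bar P_k$.
\item \textit{Main round.} Draw $c\sim\omega(\cdot\mid k)$ and $Z_k$, and recommend $\sigma_c(Z_k)$, where
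\begin{equation}\label{eq:br}
\sigma_c(i)=\arg\max_a\sum_{k'}\omega(k'\mid c)\,\E[\mu(a)\one\{Z_{k'}=i\}].
\end{equation}
\end{itemize}
The arm $\sigma_c(i)$ is what a user would choose if she were told the pool $c$ and the target $i$. The algorithm thus lets users substitute arms freely. The pools overlap, so every substitute is played on the tracks that need to learn about it.

\paragraph{Complexity Analysis.} Both algorithms use exact expectations over the prior and over the histories of other tracks. Our results concern samples and regret. We make no claim about running time.

\section{Theory}\label{sec:theory}

\subsection{Regularity Conditions}

These conditions apply to the linear model only. The first is the eigenvalue condition of \cite{LCD}.

\begin{ass}[Covariates]\label{ass:cov}
$\|x\|\le1$ and $\lambda_{\min}(\E[xx^\top])\ge\phi_0>0$.
\end{ass}

\begin{ass}[Range of the cold start]\label{ass:n}
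$n\ge8\log(DT)/\phi_0$ and $N\le T$.
\end{ass}

Always $\phi_0\le1/d$. We call the covariates \textit{well conditioned} if $\phi_0\ge1/(2d)$. The effective length of the cold start is $N_*=d\phi_0N$. The assumptions give
\begin{equation}\label{eq:s}
D\le N\le T,\qquad 2D/T\le s^2=2D/N_*\le1.
\end{equation}
Neither assumption involves $\eps$ or the prior.

\subsection{Regret Upper and Lower Bounds}

Define
\[
\cR(T,N,\eps)=\sqrt{DT}+\min\Big\{\frac{\sqrt D\,T^{3/4}}{N^{1/4}},\ \frac{D^2}{N\eps^3}\Big\}.
\]

\begin{thm}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{ass:cov} and~\ref{ass:n}, for every $\eps\in[0,1]$ and every log-concave prior, there is an $\eps$-DBIC mechanism with
\[
\Reg\le C\log^4(T)\,\cR(T,N_*,\eps).
\]
For an arbitrary prior, the same holds with $Cd$ in place of $C$.
\end{thm}

Log-concave priors include uniform laws on convex bodies and Gaussians truncated to convex sets. They may be supported on an affine subspace.

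\begin{thm}[Lower bound]\label{thm:lower}
Let $\cP_X$ be uniform on the standard basis, so that $\phi_0=1/d$, and let Assumption~\ref{ass:n} hold. For every $\eps\in[0,1]$ there is a log-concave product prior under which every $\eps$-DBIC mechanism, with a cold start of length at most $N$, has
\[
\Reg\ge c_0\,(6+\log K)^{-4}\,\cR(T,N,\eps).
\]
\end{thm}

The rate has a simple explanation. Exploration at resolution $\Delta\ge\eps$ starts from probability about $e^{-s^2/\Delta^2}$, and each doubling takes about $D/\Delta^2$ rounds. Resolution $\Delta$ is therefore reached after about $D^2/(N\Delta^4)$ rounds. The theorems have three consequences, all up to logarithms and in the worst case over priors.
\begin{itemize}
\item \textit{Short horizons} ($T\le D^2/(N\eps^4)$). The budget does not help. The average regret is that of an unconstrained learner with $\sqrt{NT}$ samples, the geometric mean of the lengths of the two stages.
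\item \textit{Long horizons} ($T\ge D^2/(N\eps^4)$). Incentives add $D^2/(N\eps^3)$ to the regret, independently of $T$. This holds even for the shortest admissible cold start.
\item \textit{Exact incentives} ($\eps=0$). Regret $\tilde O(\sqrt{DT})$ requires a cold start of length nearly linear in $T$.
\end{itemize}

\subsection{The Price of Incentives}

\begin{cor}\label{cor}
Let $T\ge20D\log(DT)$. In the worst case over log-concave priors and well-conditioned covariates, the least total cost of an $\eps$-DBIC two-stage mechanism is
\[
\tilde\Theta\Big(\underbrace{\sqrt{KdT}}_{\text{learning}}+\underbrace{\min\big\{(Kd)^{2/5}T^{3/5},\ Kd\,\eps^{-3/2}\big\}}_{\text{price of incentives}}\Big).
\]
The upper bound uses a length $N$ that does not depend on the prior. The lower bound holds even if $N$ is tuned to the prior.
\end{cor}

\subsection{Nonlinear Rewards}

\begin{thm}[Finite classes]\label{thm:finite}
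In the finite-class model let $h=\log|\cF|$. For every prior, every $\cP_X$, every $n\ge1$ and every $T\ge2$, there is a $0$-DBIC mechanism with
\[
\Reg\le C\log^{3/2}(KT)\Big(\sqrt{KhT}+\frac{\sqrt K\,(hT)^{3/4}}{N^{1/4}}+\frac{KhT}{N}\Big).
\]
For $T\ge Kh$, a suitable $N$ gives total cost $\tilde O(K^{2/5}(hT)^{3/5})$. The exponent $3/5$ of $T$ cannot be lowered, even for $K=|\cF|=2$.
\end{thm}

\section{Conclusion}

We have determined how the cold start and the incentive budget jointly limit the regret of two-stage mechanisms. A cold start much shorter than $\eps^{-2}$ is useful because its rare outcomes persuade users to explore. The best balance gives a price of order $\eps^{-3/2}$, or $T^{3/5}$ under exact incentives.

Three questions remain. We do not know whether the factor $d$ for priors that are not log-concave is needed, or whether the dependence on $\log|\cF|$ is optimal. Our proofs use Gaussian noise, and bounded rewards may behave differently after very short cold starts. Finally, we do not know whether these rates can be reached in polynomial time.

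\section*{Impact Statement}

This work is theoretical. Its mechanisms rely on withholding information, and they protect users only in expectation under a shared prior. They do not bound the loss of an individual user, which matters in clinical applications.

\appendix

\section{Related Works}\label{app:related}

\textbf{Incentivized exploration.} The subject began with \cite{KMP,CH}. Mansour, Slivkins and Syrgkanis \cite{MSS} hide rare exploration within exploitation, also with contexts, at a multiplicative cost that depends on the prior. Sellke and Slivkins \cite{SS} introduced two ideas that we use. One is exponential growth of the exploration probability. The other is a zero-sum game that produces a surplus against all deviations at once. Their lower bounds concern the time needed to sample every arm. Schiffer and Sellke \cite{SchS} amplify a rare event in linear bandits on the ball, at a cost logarithmic in its probability.

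The warm-start theorems of \cite{SS,Sel,KSG,LCD} give a sufficient amount of data for a particular algorithm to be incentive compatible. To our knowledge, the optimal regret for a given amount of data was not known, even for two arms without covariates. Conditioning incentives on past covariates, as in Definition~\ref{def}, appears in \cite{KSG}. Recent work \cite{RBR,CCS} relaxes the Bayesian and informational assumptions, which we keep.

\textbf{Information design.} Each round is an instance of Bayesian persuasion \cite{KG}. Rule \eqref{eq:br} is the revelation principle applied to the signal $(c,Z_k)$. The new step is to show that best responses to these overlapping signals keep the platform learning.

\textbf{Bandit algorithms.} Inverse gap weighting is from \cite{AL,FR,SX} and was brought to incentivized exploration in \cite{LCD}. Posterior sampling of a target, and its analysis through widths or information, follow \cite{RV14,RV16,DV}. Lemma~\ref{lem:step} is an inequality of that type. It uses a general convex potential as in \cite{LS} and a decoupling step as in \cite{Zha}. Here the potential telescopes across tracks instead of across time.

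\section{Cold-Start Evidence and Prediction Error}

Let $X_j$, $j\in S$, be finitely many bounded random variables. As $\psi$ ranges over tests, the vectors $(\E[\psi X_j])_{j\in S}$ form a convex set, which is compact by weak$^*$ compactness. The minimax theorem gives
\begin{equation}\label{eq:minimax}
\max_\psi\min_{j\in S}\E[\psi X_j]
=\min_p\max_\psi\E\Big[\psi\sum_jp_jX_j\Big]
=\min_p\E\Big(\E\Big[\sum_jp_jX_j\,\Big|\,\text{cold start}\Big]\Big)_+,
\end{equation}
where $p$ ranges over distributions on $S$.

\begin{lem}[Rare evidence]\label{lem:rare}
Consider the linear model with good $\xi$. Let $\Delta\in(0,1]$ and $u\ge0$. Suppose that an arm $a$ and a nonempty set $S\subseteq[K]$ satisfy
$\bP(\mu(a)+u\ge\max_{j\in S}\mu(j)+\Delta)\ge1/(KT)$.
Then some test $\psi$ has $\E[\psi(\mu(a)-\mu(j)+u)]\ge2\delta(\Delta)$ for all $j\in S$.
\end{lem}

\begin{proof}
By \eqref{eq:minimax}, it suffices to find a test for each $X=\mu(a)-\sum_jp_j\mu(j)+u$. We have $X\ge-1$ and $\bP(X\ge\Delta)\ge1/(KT)$.

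The cold-start least squares estimates of the $\mu(j)$ have independent centered Gaussian errors. These errors have variance at most $s^2$ and are independent of $\theta$. Since $\|e_a-p\|^2\le2$, we can add independent noise to obtain $\hat X=X+\sqrt2\,s\,\mathcal N(0,1)$. Put
\[
z=\frac{\sqrt2\,s}{\Delta}\log\frac{2KT}{\Delta},\qquad
\psi=\bP(\hat X\ge\Delta+\sqrt2\,sz\mid\text{cold start}).
\]
Let $Q$ be the standard Gaussian upper tail. For $z,r\ge0$, shifting the variable of integration gives $Q(z+r)\le e^{-zr}Q(z)$. Also $Q(z)\ge e^{-z^2}/3$, because $(z+r)^2/2\le z^2+r^2$.

We have $\E[\psi\mid\theta]=Q(z+(\Delta-X)/(\sqrt2s))$. This is at least $Q(z)$ when $X\ge\Delta$, and at most $\frac{\Delta}{2KT}Q(z)$ when $X\le0$. Hence
\[
\E[\psi X]\ge\frac{\Delta}{KT}Q(z)-\frac{\Delta}{2KT}Q(z)\ge\frac{\Delta}{6KT}e^{-z^2}=2\delta(\Delta).\qedhere
\]
\end{proof}

\begin{lem}[Reachable arms]\label{lem:reach}
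In both models $S_\delta$ is nonempty, and there are no arm $a$ and test $\psi$ with $\E[\psi(\mu(a)-\mu(j))]\ge2\delta$ for all $j\in S_\delta$. In the linear model with good $\xi$, $\loss(\delta(\Delta))\le\Delta+1/T$ for $\Delta\in(0,1]$.
\end{lem}

\begin{proof}
For any test $\psi$, an arm $i$ that maximizes $\E[(\psi+\delta)\mu(i)]$ lies in $S_\delta$. If $a$ and $\psi$ as in the statement existed, then $\E[(\psi+\delta)(\mu(a)-\mu(j))]\ge\delta>0$ for all $j\in S_\delta$. No maximizer could then lie in $S_\delta$, a contradiction.

Now take $\delta=\delta(\Delta)$. By Lemma~\ref{lem:rare} with $u=0$, each arm exceeds $\max_{j\in S_\delta}\mu(j)$ by $\Delta$ or more with probability less than $1/(KT)$. A union bound gives the last claim.
\end{proof}

In both algorithms, the choice of a recorded round and of its arm depends only on the earlier record, the covariate and fresh coins. So the posterior given $\cH_k$ is the prior times the Gaussian likelihood of $\cH_k$, normalized.

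\begin{lem}[Prediction error]\label{lem:conf}
In the linear model with good $\xi$, take $\rho^2=2\log(KT)$ if the prior is log-concave, and $\rho^2=Cd\log T$ otherwise. Put $B=2\rho^2D\log(1+T)$. In the finite-class model put $B=\frac52\log|\cF|$. The following hold on every track.
\begin{itemize}
\item[(i)] $\E\sum_tw_t(x_t,I_t)^2\le B$, where the sum is over the recorded rounds of the exploitation stage and $w_t$ is the width before round $t$.
\item[(ii)] In the linear model, $\zeta=\max_a(|\mu(a)-m(a)|-w(a))_+$ has $\E\zeta\le2/T$ for every $t$ and $x$.
\end{itemize}
\end{lem}

\begin{proof}
(i) In the linear model let $V_a^0\succeq I$ be the cold-start Gram matrix. A recorded round has $r=\|x_t\|^2_{V_{I_t}^{-1}}\le1$, and it multiplies $\det V_{I_t}$ by $1+r$. Now use $r\le2\log(1+r)$ and $\det V_a\le(1+T)^d\det V_a^0$.

In the finite-class model, Hoeffding's lemma shows that the predictive law of a reward is sub-Gaussian about $m$, with variance proxy $5/4$. By the Donsker--Varadhan formula,
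\[
\mathrm{KL}\big(\mathcal N(\mu,1)\,\|\,\text{predictive law}\big)\ge\sup_\lambda\{\lambda(\mu-m)-\tfrac58\lambda^2\}=\tfrac25(\mu-m)^2.
\]
By the chain rule, the expected divergences sum to at most the mutual information between $\theta$ and the record. This is at most $\log|\cF|$.

(ii) Let $V$ be block diagonal with blocks $V_a$. The Brascamp--Lieb inequality \cite{BL} says that, for log-concave $\cP_0$, any law proportional to $e^{u^\top\theta-\theta^\top V\theta/2}\cP_0(d\theta)$ has covariance at most $V^{-1}$. This covers the posterior and all its exponential tilts. So $\mu(a)-m(a)$ is conditionally sub-Gaussian with variance proxy $\|x\|^2_{V_a^{-1}}$. Hence $\bP(\zeta>0)\le2Ke^{-\rho^2/2}=2/T$, and $\zeta\le1$.

For a general prior let $\hat\beta_a$ be the least squares estimate. Let $Y^0_a$ and $Y^1_a$ be the sums of noise times covariate for arm $a$, over the cold start and over the later record. Then
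\[
\|\hat\beta_a-\beta_a\|_{V_a}\le\|Y^0_a\|_{(V^0_a)^{-1}}+\|Y^1_a\|_{V_a^{-1}}.
\]
The square of the first term is $\chi^2_d$. By \cite[Theorem~1]{APS}, with probability at least $1-\delta'$ the square of the second is at most $\log(\det V_a/\det V_a^0)+2\log(1/\delta')$. So, for $C$ large enough, there is an event $\mathcal E$ of probability at least $1-1/T$ on which $|\hat\mu(a)-\mu(a)|\le w(a)/2$ for all $a$. Here $\hat\mu(a)$ is $x^\top\hat\beta_a$ clipped to $[0,1]$. Taking conditional expectations gives $|\hat\mu(a)-m(a)|\le w(a)/2+\bP(\mathcal E^c\mid\cH_k)$. Hence $\zeta\le\one_{\mathcal E^c}+\bP(\mathcal E^c\mid\cH_k)$.
\end{proof}

\section{DBIC Property}

\begin{prop}\label{prop:ic}
Algorithm~1 is $\eps$-DBIC. Algorithm~2 is $0$-DBIC.
\end{prop}

\begin{proof}
Fix $t,x,a,j$. We split the left side of \eqref{eq:dbic} according to the track and the type of round. A recommendation of $b$ that is decided by $\cH_k$ and independent coins contributes a nonnegative amount, as one sees by conditioning on $\cH_k$.

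\textbf{Algorithm 1.} Each mode has probability $r=(1-1/T)/3$. Note that $m(a)-m(j)\ge-g(a)$. The sample in mode (b) lies on the shortlist and has the law of $Z_k$. So mode (b) on track $k$ contributes at least
\[
q_k\,r\,\frac\eps2\,\bP(Z_k=a).
\]
The exploration in mode (c) on track $k$ contributes at least
\[
-q_k\,r\,\E[\bar P_k(a)\alpha(a)g(a)]\ge-q_k\,r\,\frac\eps4\,\bP(Z_{k+1}=a).
\]
For $k<L$ this is cancelled by mode (b) on track $k+1$, because $q_{k+1}=q_k/2$. For $k=L$ it is zero unless $a\in S^+$, and then it is at least $-q_L\ge-\delta(\eps)/(KT)$. In that case the evidence rounds contribute at least $2\delta(\eps)/(KT)$, by \eqref{eq:plaus}.

\textbf{Algorithm 2.} In main rounds, each pair $(c,i)$ with $\sigma_c(i)=a$ contributes
\[
\frac{\nu_c}2\sum_k\omega(k\mid c)\,\E[(\mu(a)-\mu(j))\one\{Z_k=i\}],
\]
which is nonnegative by \eqref{eq:br}. Side rounds in which $a\in S_\delta$ is drawn and accepted contribute
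\[
\frac{\pi(a)}2\,\E[(q_*+(1-q_*)\eta\psi_a)(\mu(a)-\mu(j))]
=\frac{\pi(a)q_*}{2\delta}\,\E[(\delta+\psi_a)(\mu(a)-\mu(j))],
\]
which is nonnegative by \eqref{eq:reach}.
\end{proof}

\section{Proof of the Regret Upper Bound}

In this appendix we realize all tracks on one probability space, conditionally independent given $\theta$. Then $\bar P_k$ is the conditional law of $Z_{k+1}$ given $\cH_k$. Write $\mu^*=\max_a\mu(a)$.

\subsection{Shortlist Relay}

\begin{prop}\label{prop:one}
For good $\xi$, Algorithm~1 has $\Reg\le2\sqrt{BT}+8(L+2)B/\eps+4L+8$.
\end{prop}

\begin{proof}
Fix $t$ and $x$. Let $v_k=\E\mu(Z_k)$, and let $W_k$ be the expectation of $w(I_t)^2$ on track $k$. Each mode has probability at least $1/4$. The best arm lies outside $S^+$ with probability at most $1/T$, so $v_{L+1}\ge\E\mu^*-1/T$.

\textbf{Step 1: loss between adjacent tracks.} Let $Z=Z_{k+1}$, and let $m,b,g,w,\zeta$ refer to track $k$. If $Z$ is on the shortlist of track $k$, then $\mu(Z)\le\mu(Z_k)$. Otherwise $g(Z)>\eps/2$. Since $b$ is on the shortlist, in that case
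\begin{align*}
\mu(Z)-\mu(Z_k)&\le\mu(Z)-\mu(b)\le w(Z)+w(b)-g(Z)+2\zeta\\
&\le(w(Z)-g(Z)/2)_++(w(b)-\eps/4)_++2\zeta\\
&\le\frac2\eps\,\alpha(Z)w(Z)^2+\frac1\eps\,w(b)^2+2\zeta.
\end{align*}
The last line uses $(w-g/2)_+\le\frac{w^2}{2g}\one\{g\le2w\}$ and $w-\eps/4\le w^2/\eps$. It is nonnegative, so the bound holds in both cases. Modes (c) and (a) give $\E[\alpha(Z)w(Z)^2]+\E w(b)^2\le4W_k$. With Lemma~\ref{lem:conf}(ii),
\begin{equation}\label{eq:adj}
v_{k+1}-v_k\le8W_k/\eps+4/T.
\end{equation}

\textbf{Step 2: reward on a track.} The sample in mode (b) has the same joint law with $\cH_k$ as $Z_k$ has. So $\E w(Z_k)^2\le4W_k$, and mode (b) earns
\[
\E m(Z_k)\ge v_k-\E w(Z_k)-2/T\ge v_k-2\sqrt{W_k}-2/T.
\]
Recommending $b$ earns at least as much. When mode (c) explores an arm $a$, it loses $g(a)\le2w(a)\le8w(a)^2/\eps$ relative to $b$, because $w(a)>\eps/4$. Evidence rounds have probability $1/T$. So the expected reward on track $k$ is at least $v_k-2\sqrt{W_k}-8W_k/\eps-3/T$.

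\textbf{Step 3: summation.} Add \eqref{eq:adj} over the tracks $k,\dots,L$, average over $x$ and sum over $t$. On each track, $\sum_t\E_xW_k\le B$ by Lemma~\ref{lem:conf}(i). By Cauchy--Schwarz, $\sum_t\E_x\sqrt{W_k}\le\sqrt{BT}$. This gives the stated bound on every track.
\end{proof}

\subsection{Best-Response Relay}

For a map $\sigma:[K]\to[K]$, put
\[
F_k(\sigma)=\E\,\mu(\sigma(Z_k)),\qquad U_k(\sigma)=\E\,w(\sigma(Z_k))^2,
\]
where $w$ is the width on track $k$. In the linear model let $\kappa(u)=u\log u$ and $A=\log K$. In the finite-class model let $\kappa(u)=-\log u$ and $A=K\log(KT)$. Define
\[
\Gamma_k=\sum_i\E\,\kappa(P_k(i\mid\theta)).
\]
We have $P_L\ge1/(KT)$, and every $P_k$ inherits this bound by averaging. In both models, therefore, $\Gamma_L-\Gamma_0\le A$.

The next lemma holds for every $\sigma$. This is what allows users to choose $\sigma$.

\begin{lem}\label{lem:step}
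For $k<L$ we have $\Gamma_k\le\Gamma_{k+1}$. Moreover, for every $\sigma$ and $\lambda>0$,
\[
F_{k+1}(\sigma)-F_k(\sigma)\le\lambda(\Gamma_{k+1}-\Gamma_k)+U_k(\sigma)/\lambda+4/T.
\]
\end{lem}

\begin{proof}
Write $p_i=P_{k+1}(i\mid\theta)$ and $\bar p_i=\E[p_i\mid\cH_k]$. Let
$\mathsf D_i=\kappa(p_i)-\kappa(\bar p_i)-\kappa'(\bar p_i)(p_i-\bar p_i)\ge0$.
The last term has mean zero. Also $P_k(i\mid\theta)=\E[\bar p_i\mid\theta]$, so Jensen's inequality gives
\begin{equation}\label{eq:breg}
0\le\sum_i\E\mathsf D_i=\Gamma_{k+1}-\sum_i\E\kappa(\bar p_i)\le\Gamma_{k+1}-\Gamma_k.
\end{equation}
Let $r_i=\mu(\sigma(i))-m(\sigma(i))$ and $w_i=w(\sigma(i))$, both on track $k$. Since $m$ is a function of $\cH_k$,
\[
F_{k+1}(\sigma)-F_k(\sigma)=\E\sum_i(p_i-\bar p_i)\mu(\sigma(i))=\E\sum_i(p_i-\bar p_i)r_i.
\]

In the linear model $\kappa''(u)=1/u$, so $\mathsf D_i\ge(p_i-\bar p_i)^2/(2(p_i+\bar p_i))$. By the AM--GM inequality,
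\[
(p_i-\bar p_i)r_i\le|p_i-\bar p_i|(w_i+\zeta)\le\lambda\mathsf D_i+\frac{(p_i+\bar p_i)w_i^2}{2\lambda}+(p_i+\bar p_i)\zeta.
\]
Sum over $i$ and take expectations. Then use $\E[p_iw_i^2]=\E[\bar p_iw_i^2]$, \eqref{eq:breg} and Lemma~\ref{lem:conf}(ii).

In the finite-class model, use $u-1-\log u\ge(u-1)^2/(2\max(u,1))$ at $u=p_i/\bar p_i$. Since $\max(p_i,\bar p_i)\le1$, this gives $\mathsf D_i\ge(p_i-\bar p_i)^2/(2\bar p_i)$. Hence $(p_i-\bar p_i)r_i\le\lambda\mathsf D_i+\bar p_ir_i^2/(2\lambda)$. Conclude with $\E[r_i^2\mid\cH_k]=w_i^2$ and \eqref{eq:breg}.
\end{proof}

\begin{prop}\label{prop:two}
In the finite-class model, and in the linear model with good $\xi$, Algorithm~2 has
\[
\Reg\le T\cdot\loss(\delta)+C\sqrt{ABT\log(T)\log(2T/\delta)}.
\]
\end{prop}

\begin{proof}
Fix $t$ and $x$. By \eqref{eq:br}, the expected reward in pool $c$ is
\[
\Psi_c=\E_GF_{(c-G)_+}(\sigma_c)=\max_\sigma\E_GF_{(c-G)_+}(\sigma).
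\]
A main round earns $\sum_c\nu_c\Psi_c$. On a track $k<L$, the arm $b$ earns at least as much as the main-round recommendation. So a side round earns at least $\sum_c\nu_c\Psi_c-q_*-\eta$. The regret of the round is therefore at most
\begin{equation}\label{eq:round}
\E\mu^*-\min_c\Psi_c+2/T.
\end{equation}

\textbf{Step 1: the deepest pool.} Let $Z^*$ be the best arm in $S_\delta$, and let $m,w$ refer to a seed track. In pool $M$ the track is a seed track with probability $\bP(G\le J)\ge1-1/T$. Taking $\sigma$ to be the identity gives
\[
\Psi_M\ge\E m(b)-2/T\ge\E m(Z^*)-2/T.
\]
Let $W=\sum_a\pi(a)\E w(a)^2$. Side rounds have probability $1/2$, so $\sum_t\E_xW\le2B$ by Lemma~\ref{lem:conf}(i).

In the linear model, the covariates and arms in a seed record are independent of $\theta$. Hence so is $w$. As $Z^*\sim\pi$, we get $\E w(Z^*)^2=W$ and $\E[\mu(Z^*)-m(Z^*)]\le\sqrt W+2/T$. In the finite-class model,
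\[
\E[\mu(Z^*)-m(Z^*)]\le\Big(\sum_{a\in S_\delta}\E w(a)^2\Big)^{1/2}\le\sqrt{KW}.
\]
In both models, Cauchy--Schwarz now gives
\begin{equation}\label{eq:deep}
\sum_t\E_x[\E\mu^*-\Psi_M]\le T\cdot\loss(\delta)+C\sqrt{ABT}.
\end{equation}

\textbf{Step 2: loss between adjacent pools.} The map $\sigma_c$ is a candidate in the maximum that defines $\Psi_{c-1}$. Hence
\begin{equation}\label{eq:pools}
\Psi_c-\Psi_{c-1}\le\E_G\big[F_{(c-G)_+}(\sigma_c)-F_{(c-1-G)_+}(\sigma_c)\big]
=\sum_{k<c}2^{-(c-k)}\big(F_{k+1}(\sigma_c)-F_k(\sigma_c)\big).
\end{equation}
Terms with $k\ge L$ vanish, since the seed tracks share one kernel.

Next we compare the weight $2^{-(c-k)}$ with the probability that track $k$ uses $\sigma_c$. The sequence $\nu$ is decreasing and $\sum_{c\ge k}\omega(k\mid c)\le2$, so $q_k\le2\nu_k$. Also $\omega(k\mid c)\ge2^{-(c-k)-1}$ for $k\le c$. Therefore
\begin{equation}\label{eq:overlap}
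\omega(c\mid k)=\frac{\nu_c\,\omega(k\mid c)}{q_k}\ge\frac{e^{-(c-k)/J}}{4}\,2^{-(c-k)}\ge\frac{2^{-(c-k)}}{11}
\qquad\text{for }0\le c-k\le J.
\end{equation}
In \eqref{eq:pools}, bound the differences with $c-k\le J$ by Lemma~\ref{lem:step}. Bound the others by $1$; for each $k$ their weights sum to at most $2^{-J}\le1/T$. All these upper bounds are nonnegative, so we may sum them over all $c$. Put $\bar U_k=\sum_c\omega(c\mid k)U_k(\sigma_c)$. Using $\sum_{c>k}2^{-(c-k)}\le1$, \eqref{eq:overlap} and $\Gamma_L-\Gamma_0\le A$, we obtain
\begin{equation}\label{eq:all}
\Psi_M-\min_c\Psi_c\le\lambda A+\frac{11}\lambda\sum_{k<L}\bar U_k+\frac{5L}T.
\end{equation}

\textbf{Step 3: summation.} The quantity $\bar U_k$ is the expected squared width of the arm played in a main round on track $k$. So $\sum_t\E_x\bar U_k\le2B$ by Lemma~\ref{lem:conf}(i). Averaged over $x$ and summed over $t$, the right side of \eqref{eq:all} is at most $\lambda AT+22LB/\lambda+5L$. Optimize $\lambda$, and combine with \eqref{eq:round} and \eqref{eq:deep}:
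\[
\Reg\le T\cdot\loss(\delta)+C\sqrt{ABLT}+5L.
\]
Since $\Reg\le T$, we may replace $5L$ by $5\min(L,T)\le5\sqrt{LT}$. Finally, $AB\ge1$ and $L\le C\log(T)\log(2T/\delta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

By the matrix Chernoff bound \cite{Tro}, the cold-start Gram matrix of an arm has an eigenvalue below $n\phi_0/2$ with probability at most $de^{-n\phi_0/8}$. So $\xi$ is good with probability at least $1-1/T$. For other $\xi$ the mechanism is $0$-DBIC, and these $\xi$ add at most $1$ to the regret. Fix a good $\xi$. Incentive compatibility is Proposition~\ref{prop:ic}.

Let $\Lambda=\log T$. For a log-concave prior, $B\le CD\Lambda^2$. By \eqref{eq:delta},
\[
\log(2KT/\delta(\Delta))\le C\Lambda^2(1+s^2/\Delta^2)\qquad\text{for }\Delta\in[1/T,1].
\]

Suppose first that the minimum in $\cR(T,N_*,\eps)$ is attained by its first entry. Run Algorithm~2 with $\delta=\delta(\Delta)$ and $\Delta=(Ds^2/T)^{1/4}$. By \eqref{eq:s}, $1/T\le\Delta\le s\le1$. Also $\sqrt{DT}\,s/\Delta=T\Delta$. Lemma~\ref{lem:reach} and Proposition~\ref{prop:two} give
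\[
\Reg\le T\Delta+1+C\Lambda^3\sqrt{DT}\,\frac s\Delta\le C\Lambda^3\,\frac{\sqrt D\,T^{3/4}}{N_*^{1/4}}.
\]

Otherwise $\eps\ge1/T$, since for smaller $\eps$ the second entry exceeds $T^2$ and the first does not. Run Algorithm~1. Proposition~\ref{prop:one} gives
\[
\Reg\le C\Lambda^4\Big(\sqrt{DT}+\frac D\eps+\frac{Ds^2}{\eps^3}\Big).
\]
The middle term is at most the last one if $\eps\le s$. If $\eps>s$, it is at most the first one, by \eqref{eq:s}. Since $Ds^2=2D^2/N_*$, the bound follows.

For an arbitrary prior, $B$ is larger by a factor $O(d)$ and nothing else changes. \qed

\section{Proof of the Regret Lower Bound}

\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{The prior.} Arm $1$ has mean $1/2$ at every covariate. For $z\in[d]$ and $a\ge2$, the variables $X_{z,a}=\mu(e_z,a)-1/2$ are i.i.d.\ copies of $X=\Delta(E-\ell+2)$. Here $\ell=6+\log K$, and $E$ is a standard exponential variable conditioned on $[0,\ell]$. This is a log-concave product prior. We use only three properties of $X$:
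\begin{itemize}
\item[(P1)] $X$ lies in an interval of length $R=\ell\Delta$ that contains $0$. We will choose $R\le1/2$.
\item[(P2)] $y_0:=\E(X+2\Delta)_+\le\Delta/(7K)$. Indeed, $y_0\le\Delta e^{4-\ell}$.
\item[(P3)] $\bP(X\ge\Delta)\ge1/(250K)$. Indeed, this probability is at least $(e-1)e^{-\ell}$.
\end{itemize}
By (P3), $\E\max_a\mu(x,a)\ge1/2+\Delta(1-e^{-1/500})\ge1/2+\Delta/1000$.

\textbf{The potential.} Condition on $\xi$. For each pair $(z,a)$, let $Y_{z,a}>0$ be the current posterior mean of $(X_{z,a}+2\Delta)_+$. It is a martingale, and it changes only when this pair is sampled. Define
\[
f(y)=\Big(y-2y_0-2y_0\log\frac y{2y_0}\Big)\one\{y>2y_0\}.
\]
Then $0\le f(y)\le y\one\{y>2y_0\}$, and $f(y)+2y_0\log y$ is concave. The function $y-2f(y)$ is largest at $y=4y_0$. So, by (P2),
\begin{equation}\label{eq:yf}
y\le2f(y)+4y_0\log2\le2f(y)+\Delta/2.
\end{equation}
Let $\Phi_t=\sum_{z,\,a\ge2}\E f(Y_{z,a})$, evaluated just before round $t$. We need two facts.

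\textit{Fact 1: a sample of a pair raises $f(Y)$ by at most $y_0R^2$ in conditional expectation.} Let $Y'$ be the updated value. Let $p$ be the predictive density of the reward, and let $\tilde p$ be the predictive density after the posterior is reweighted by $(X+2\Delta)_+$. Bayes' rule gives $Y'/Y=\tilde p/p$ at the observed reward. By concavity and the martingale property,
\[
\E[f(Y')-f(Y)\mid\text{past}]\le-2y_0\,\E[\log(Y'/Y)\mid\text{past}]=2y_0\,\mathrm{KL}(p\,\|\,\tilde p).
\]
Both densities are mixtures of unit Gaussians whose means differ by at most $R$. By joint convexity, the divergence is at most $R^2/2$.

\textit{Fact 2: if $\Phi_t\le d\Delta/4000$, then round $t$ has regret at least $\Delta/2000$.} By \eqref{eq:yf}, the posterior mean of $X_{z,a}$ is at most $Y_{z,a}-2\Delta\le2f(Y_{z,a})$. The covariate $x_t$ is uniform and independent of the past. So the expected reward is at most $1/2+2\Phi_t/d$.

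\textbf{The learning term.} Take $R=\sqrt{D/T}/40$. There are at most $N+T\le2T$ samples in all, and $f(y_0)=0$. By Fact~1, $\Phi_t\le2Ty_0R^2\le d\Delta/5600$. By Fact~2, every mechanism has
\begin{equation}\label{eq:lb1}
\Reg\ge c_0\sqrt{DT}/\ell.
\end{equation}

\textbf{The incentive term.} Let $T'\in[N,T]$ be an integer. Put $r=\sqrt{T'/N}\ge1$ and
\[
R=\frac{\sqrt D}{16(NT')^{1/4}},
\]
and suppose that $\Delta=R/\ell\ge\eps$. By Chernoff's bound, with probability at least $1-De^{-n/(3d)}\ge1/2$, every pair has at most $2n/d$ cold-start samples. This also holds for any shorter cold start. Fix such a $\xi$.

We first bound $\Phi_1$. Consider a pair with $n'$ samples, so that $n'R^2\le1/(128r)$. The sum $W\sim\mathcal N(0,n')$ of its noises is independent of $X$. The log-likelihoods of any two values in the support of $X$ differ by at most $R|W|+n'R^2/2$. Hence $\log(Y/y_0)$ obeys the same bound, and $Y>2y_0$ forces $R|W|>1/2$. That event has probability at most $2e^{-16r}$. Therefore
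\[
\E f(Y)\le\E[(X+2\Delta)_+\one\{Y>2y_0\}]\le2y_0e^{-16r},
\qquad\text{and so}\qquad\Phi_1\le d\Delta e^{-16r}.
\]

Next we bound the growth of $\Phi_t$. Take $j=1$ in \eqref{eq:dbic}, sum over $a\ge2$ and average over $x_t$. Since $X+\eps\le(X+2\Delta)_+-\Delta$, \eqref{eq:yf} gives
\[
0\le\E[(Y_{x_t,I_t}-\Delta)\one\{I_t\ne1\}]\le\frac{2\Phi_t}d-\frac\Delta2\,\bP(I_t\ne1).
\]
Thus $\bP(I_t\ne1)\le4\Phi_t/(d\Delta)$. By Fact~1 and (P2),
\[
\Phi_{t+1}\le\Phi_t+y_0R^2\,\bP(I_t\ne1)\le(1+R^2/D)\,\Phi_t.
\]
As $T'R^2/D=r/256$, we get $\Phi_t\le d\Delta e^{-15r}\le d\Delta/4000$ for all $t\le T'$. By Fact~2, after averaging over $\xi$,
\begin{equation}\label{eq:lb2}
\Reg\ge T'\Delta/4000.
\end{equation}

\textbf{Combining the terms.} Let $T_\eps=D^2/((16\ell\eps)^4N)$, which is infinite for $\eps=0$. The condition $\Delta\ge\eps$ says that $T'\le T_\eps$. If $T_\eps\ge N$, take $T'=\min(T,\lfloor T_\eps\rfloor)$. Then \eqref{eq:lb2} gives
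\[
\Reg\ge c_0\ell^{-4}\min\big\{\sqrt D\,T^{3/4}N^{-1/4},\ D^2/(N\eps^3)\big\},
\]
and we use whichever of the two priors gives the larger bound. If $T_\eps<N$, then $D^2/(N\eps^3)\le(16\ell)^3\sqrt{DN}\le(16\ell)^3\sqrt{DT}$, and \eqref{eq:lb1} suffices. \qed

\medskip
The exponents of $T$, $N$ and $\eps$ do not depend on sampling the arms equally. For $K=2$ and $d=1$, any adaptive cold start of $N$ rounds can be simulated from $N$ samples of each arm.

\subsection{Proof of Corollary~\ref{cor}}

Let $N^\circ=\min\{D^{2/5}T^{3/5},D\eps^{-3/2}\}$. The minimum in $\cR(T,N,\eps)$ decreases in $N$, and it equals $N^\circ$ at $N=N^\circ$. Multiplying $N$ by $u\ge1$ divides it by at most $u$.

Let $N$ be the least multiple of $K$ that is at least $\max\{N^\circ,\sqrt{DT},16D\log(DT)\}$. Then Assumption~\ref{ass:n} holds for well-conditioned covariates, and $N_*\ge N/2$. Both $N$ and $\cR(T,N,\eps)$ are $\tilde\Theta(\sqrt{DT}+N^\circ)$. Theorem~\ref{thm:upper} gives the upper bound.

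For the lower bound, take the prior of Theorem~\ref{thm:lower} for this $N$. A longer cold start costs more than $N$ by itself. Any other cold start incurs the regret in that theorem. \qed

\section{Nonlinear Rewards: Proof of Theorem~\ref{thm:finite}}

For a general class, the cold start need not give an unbiased estimate at a new covariate. The next lemma replaces Lemma~\ref{lem:rare}. It shifts all cold-start rewards at once.

\begin{lem}\label{lem:gen}
Let $\gamma\in(0,1]$ and $\delta=e^{-4n\gamma^2}/(KT)^2$. Then $\loss(\delta)\le5h/(n\gamma)+2/T$.
\end{lem}

\begin{proof}
Let $m(x,a)$ be the posterior mean, viewed as a function of the cold-start data. By Lemma~\ref{lem:reach} and \eqref{eq:minimax}, for each $(x,a)$ there is a distribution $p^{x,a}$ on $S_\delta(x)$ such that
\[
\E Y_{x,a}\le2\delta,\qquad\text{where}\quad Y_{x,a}=\Big(m(x,a)-\sum_jp^{x,a}_jm(x,j)\Big)_+\le1.
\]
For $f\in\cF$ let $v_f(x,\cdot)=e_a-p^{x,a}$, where $a$ is the best arm of $f$ at $x$. Write $\langle u,v\rangle=\E_x\sum_au(x,a)v(x,a)$. Then $|v_f|\le1$ and $\langle v_f,v_f\rangle\le2$. Moreover $\loss(\delta)\le\E\langle v_\mu,\mu\rangle$.

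Let $\tilde\bP$ be the law under which $\mu\sim\cP_0$ as before, but each cold-start reward, at $(x_i,a_i)$, is increased by $\gamma v_i$, where $v_i=v_\mu(x_i,a_i)$. The covariates are independent, and $e^u\le1+2u$ on $[0,1]$. So
\[
\E(d\tilde\bP/d\bP)^2=\E\exp\Big(\gamma^2\sum_iv_i^2\Big)\le e^{4n\gamma^2}.
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:g1}
\tilde\E\langle v_\mu,m\rangle\le\sum_a\E_x\tilde\E Y_{x,a}\le Ke^{2n\gamma^2}\sqrt{2\delta}\le2/T.
\end{equation}

Let $\mathcal L(f)$ be the log-likelihood ratio of $f$ against $\mu$, computed in the unshifted model. Put $u_i=(f-\mu)(x_i,a_i)$. Under $\tilde\bP$ we have $\mathcal L(f)=\sum_i(u_i(\gamma v_i+\eta_i)-u_i^2/2)$, with independent standard Gaussian $\eta_i$. Integrating them out gives
\[
\tilde\E[e^{\mathcal L(f)/4}\mid\mu,\xi]=\prod_ie^{r_i},\qquad r_i=\frac{\gamma u_iv_i}4-\frac{3u_i^2}{32}.
\]
Since $|r_i|\le\frac{11}{32}|u_i|\le1$, we have $e^{r_i}\le1+r_i+\frac34r_i^2\le1+\gamma u_iv_i/4$. Integrating out the covariates yields
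\[
\tilde\E\exp\Big(\tfrac14\big(\mathcal L(f)-n\gamma\langle v_\mu,f-\mu\rangle\big)\Big)\le1.
\]
Summing over $f$ and applying Jensen's inequality,
\[
\tilde\E\max_{f\in\cF}\{\mathcal L(f)-n\gamma\langle v_\mu,f-\mu\rangle\}\le4h.
\]
The function $m$ is the mean of the distribution $\Pi(f)\propto\cP_0(f)e^{\mathcal L(f)}$. Since $\mathcal L(\mu)=0$,
\[
\sum_f\Pi(f)\mathcal L(f)=\mathrm{KL}(\Pi\,\|\,\cP_0)+\log\sum_f\cP_0(f)e^{\mathcal L(f)}\ge\log\cP_0(\mu).
\]
The right side has expectation at least $-h$. The maximum over $f$ is at least the $\Pi$-average, so $n\gamma\,\tilde\E\langle v_\mu,m-\mu\rangle\ge-5h$. Combine this with \eqref{eq:g1}, and note that $\mu$ has the same law under $\bP$ and $\tilde\bP$.
\end{proof}

Run Algorithm~2 with this $\delta$. It is $0$-DBIC by Proposition~\ref{prop:ic}. Proposition~\ref{prop:two} and Lemma~\ref{lem:gen} give
\[
\Reg\le\frac{5hT}{n\gamma}+C\log^{3/2}(KT)\sqrt{KhT}\,(1+\gamma\sqrt n).
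\]
The choice $\gamma=\min\{1,(hT/K)^{1/4}n^{-3/4}\}$, with $n=N/K$, gives the stated regret. Taking $N$ of order $K^{2/5}(hT)^{3/5}$ gives the stated total cost.

For the last claim take $K=2$ and a single covariate, so that $\xi$ carries no information. Let $X=\Delta$ with probability $1/42$, and $X=-2\Delta$ otherwise. This class has two functions, and (P1)--(P3) hold with $\ell=3$. Apply \eqref{eq:lb2} with $\eps=0$, $T'=T$ and $N$ of order $T^{3/5}$. For large $T$, a cold start of length at most $N$ leaves regret at least $c_0T^{3/5}$, and a longer one costs more than $N$. \qed

\end{document}
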